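# How Far Hidden Choice Can Protect a Fast Password Checker

Claude

*Autonomous unpublished manuscript*

**Abstract.** A password checker that rejects wrong guesses early leaks information through its running time. Alvim, Chatzikokolakis, Kawamoto and Palamidessi reduce this leakage by a hidden choice of the order in which bits are compared. We ask how much any hidden choice among checkers can achieve under repeated attack. The password is a uniform $n$-bit string, the checker never errs and reads one bit of the guess per step, the attacker is computationally unbounded, and $n\to\infty$.

For large average time $T$, we show that the best checker starts to leak after $n^{T-\Theta(\sqrt T)}$ guesses. If the checker must reject every guess far from the password within $t$ steps, except with probability $\eta$, and $1\ll\ln(1/\eta)\ll t$, then the best exponent is
$$t-(1+o(1))\sqrt{2t\ln(1/\eta)}.$$
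Below this exponent, an explicit stateless checker has vanishing leakage against adaptive attackers. Above it, random guesses approximately recover the password from every such checker, even one that preprocesses the password and keeps secret state. With visible choice, $O(n)$ guesses suffice against a stationary defender.

## 1. Introduction

The simplest way to close a timing channel is to make every execution as slow as the slowest. This is costly when typical executions are short. A defender may therefore prefer to keep the program fast and to randomize it, so that its running time says little about the secret.

**Example 1 (Constant-time comparison).** A checker that always compares all $n$ bits of a guess with the password reveals only its verdict. It spends $n$ steps on guesses that could usually be rejected in a few.

**Example 2 (Random-order comparison).** Alvim et al. [1] keep the early exit and let the defender secretly choose the order of the comparisons. The average time stays below $2$. They prove that for one guess, a uniform prior and Bayes vulnerability, a uniformly random order is optimal.

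The optimality in Example 2 is among reorderings of one program. A defender could also delay the exit, hash the password, or change programs between guesses. An attacker could try many guesses, a case that [1] leaves for future work. This paper allows all of these, and asks how many guesses a given running time can withstand.

Throughout, the password is uniform, checkers never err, a step reads one bit of the guess, and the attacker's computation is free. The time bounds are fixed as $n\to\infty$. A guess is *far* if it is wrong in at least $\theta n$ positions, for a fixed $\theta\in(0,1/2)$. Our contributions are the following.

- We construct a checker with average time $k+O(\sqrt k)$ whose leakage vanishes under $o(n^k)$ adaptive guesses. It is the checker of Example 2 with a delayed exit (Theorems 1 and 2).

- We prove that an overhead of order $\sqrt k$ is necessary. Every defender with average time $T$ has non-vanishing leakage after $O(n^{T-\sqrt{T/(2\pi)}+1})$ guesses (Theorem 3).

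- We give an attack on every defender that rejects each far guess within $t$ steps with probability at least $1-\eta$. It needs no description of the checker, and it recovers the password up to $(\theta+o(1))n$ errors (Theorem 4). For $L=\ln(1/\eta)$ between $\ln2$ and $\theta t/100$, the attack and the construction meet at the exponent $t-\sqrt{2tL}\pm O(\sqrt t+L)$ (Corollary 2).

- We show that hiding the choice is essential: if a stationary defender's choice is visible, $O(n)$ guesses suffice. We also show that the square-root loss in expected time disappears over every fixed alphabet of three or more symbols (Propositions 1 and 2).

**Plan of the paper.** Section 2 sets up the game, and Section 3 explains the idea on an example. Section 4 presents the checker and Section 5 the attacks. Section 6 compares the resulting bounds across games. Sections 7 and 8 discuss earlier work and open questions. Three technical proofs are in Appendix A.

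## 2. Preliminaries

We write $|z|$ for the Hamming weight of $z$, and $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. The functions $\chi_S$ are an orthonormal basis under the uniform distribution. The *degree* of a function on the cube is the largest $|S|$ in its expansion. A function is *symmetric* if it depends only on the weight.

### 2.1. Checkers and repeated games

A *checker* for $x\in\{0,1\}^n$ is a deterministic decision tree that reads one bit of the guess $a$ per step and accepts exactly when $a=x$. It may reread bits, which models idle steps. The tree can depend on $x$ in any way, so preprocessing is free. On the guess $a=x$ it must read all $n$ bits, since otherwise it would accept a second string.

The password $X$ is drawn uniformly once, and the game has $N$ rounds. In each round the defender selects a distribution $\delta$ on checkers for $X$. This selection may depend on $X$, on earlier guesses, and on all the defender's earlier coins. Simultaneously the attacker selects a guess. A checker is drawn from $\delta$ with fresh coins, and the attacker observes its verdict and running time.

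The checker itself stays hidden, so this is a repeated form of Game IV in [1]. A defender is *stationary* if it uses the same $\delta$ in every round.

### 2.2. Efficiency

**Definition 1.** A defender

- has *average time* $T$ if the expected time on a uniformly random guess is at most $T$;
- has *rejection time* $T$ if the expected time on each far guess is at most $T$;
- *meets the deadline* $(t,\eta)$ if, on each far guess, the time exceeds the integer $t$ with probability at most $\eta$.

In each case the condition must hold for every distribution $\delta$ that the defender may select.

Average time is the measure used in [1]. The checker of Example 2 also has rejection time $1/\theta$, and it meets every deadline $(t,(1-\theta)^t)$.

### 2.3. Leakage and recovery

Let $V$ be the attacker's view, including its coins, and let $X'$ be an independent uniform string. The *leakage* is the total variation distance
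$$\mathcal L=d_{TV}\big((X,V),(X',V)\big).$$
In the framework of [1], this is the additive leakage for the convex vulnerability $\mathbb V(\pi)=d_{TV}(\pi,\text{uniform})$. It bounds the additive $g$-leakage for every gain function with values in $[0,1]$.

A defender is *$k$-silent* if $\mathcal L\to0$ for all adaptive attackers with $N=o(n^k)$. An attacker *approximately recovers* the password if, with probability $1-o(1)$, it outputs a string within distance $\theta n+n^{2/3}$ of $X$.

Exact recovery cannot be expected. A checker can leave $\theta n/2$ fixed positions to a final constant-time phase and still have constant rejection time. Under a bound on average time alone, even approximate recovery cannot be expected. A checker that exits early only on the first $\lceil\log_2n\rceil$ bits has average time $3$, and its timing ignores the other bits.

## 3. An illustrative example

This section is informal, and the proofs do not depend on it.

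Let $p=|x\oplus a|/n$. The checker of Example 2 stops at its first step with probability $p$. Under the uniform prior, $p$ fluctuates around $1/2$ by about $n^{-1/2}$. Repeating one guess $O(n)$ times reveals this fluctuation.

Suppose instead that the checker samples $k$ independent positions, with $k$ odd. It rejects if the number of mismatches is odd, and otherwise samples again, with a full comparison as a last resort. Each block rejects with probability
$$\tfrac12-\tfrac12(1-2p)^k.$$
The signal has dropped to about $n^{-k/2}$, so detecting it takes about $n^k$ repetitions. The average time, however, is about $2k$, because each block misses half of the wrong guesses.

There is a cheaper way to lower the miss rate. Read $m$ more bits, and multiply the parity of all $k+m$ mismatch bits by a polynomial of degree $m$. The product still has no Fourier terms below level $k$. A polynomial of degree about $\sqrt k$ can already equal $1$ at the zero string and be small everywhere else. This is the origin of the square root.

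## 4. A password checker with delayed exit

### 4.1. The checker

We need a polynomial that is $1$ at zero and small at the other integers of an interval.

**Lemma 1 (Peak polynomial).** *For integers $1\le m<t$ there is a polynomial $P$ of degree at most $m$ with $P(0)=1$ and $P(w)^2\le 1/(e^{m^2/t}-1)$ for $w=1,\dots,t$.*

The proof is in Appendix A.1.

Fix an integer $k\ge1$. For $j\ge1$ set
$$\mu_j=4^{-j},\qquad \ell_j=\ln(5\cdot16^j),\qquad m_j=\big\lceil\sqrt{k\ell_j}+\ell_j\big\rceil,\qquad t_j=k+m_j .$$
Since $m_j(m_j-\ell_j)\ge k\ell_j$, we have $m_j^2/t_j\ge\ell_j$. Lemma 1 thus gives $P_j$ of degree at most $m_j$ with $P_j(0)=1$ and $|P_j(w)|\le\mu_j/2$ for $1\le w\le t_j$. Define
$$g_j(w)=\mu_j+(1-\mu_j)(-1)^wP_j(w).$$
These functions have two properties.

- **(G1)** $g_j(0)=1$, and $\mu_j/2\le g_j(w)\le3\mu_j/2$ for $1\le w\le t_j$.
- **(G2)** The function $g_j(|v|)-\mu_j$ on $\{0,1\}^{t_j}$ is a combination of characters $\chi_S$ with $|S|\ge k$.

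For (G2), note that $P_j(|v|)$ has degree at most $m_j$, and that multiplying by $(-1)^{|v|}$ replaces each set $S$ by its complement.

```
Algorithm 1: password checker DELAY_k
High input: x      Low input: a

draw a uniform order of the n positions, and U uniform in (0,1)
w := 0
for i := 1 to n
    if x and a differ at the i-th position of the order then w := w + 1
    if i = t_j < n for some j, and U > g_j(w), then reject
accept if w = 0, and reject otherwise
```

The checker never errs, because $g_j(0)=1$. Fixing the order and $U$ gives one of finitely many deterministic checkers, so $\mathrm{DELAY}_k$ is a hidden choice in the sense of [1]. We call the times $t_j<n$ *checkpoints*.

### 4.2. Running time

Let $\tau$ be the running time of the checker of Example 2 under the same order.

**Theorem 1 (Time of the delayed checker).** *On every guess, the expected time of $\mathrm{DELAY}_k$ is at most*
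$$\mathbb E\max(\tau,k)+\sqrt{6k}+7.$$
*In particular, it has average time $k+\sqrt{6k}+8$ and rejection time $k+\sqrt{6k}+7+1/\theta$. On a far guess, the time exceeds $t_j$ with probability at most $(1-\theta)^k+3\mu_j/2$.*

*Proof.* Let $I$ be the least $j$ with $U>3\mu_j/2$, and let $I'$ be the least $j$ with $t_j\ge\tau$. By (G1), the time is at most $\max(t_I,t_{I'})$. On a far guess $\Pr[\tau>s]\le(1-\theta)^s$, which gives the last claim.

The map $\ell\mapsto\lceil\sqrt{k\ell}+\ell\rceil$ is monotone and subadditive, and $\ell_{j+1}-\ell_j\le\ell_1$. Hence $t_{j+1}-t_j\le m_1$, and so $t_{I'}\le\max(\tau,k)+m_1$. The time is therefore at most $\max(\tau,k)+m_I$.

We have $\mathbb EI=1+\sum_{j\ge1}3\mu_j/2=3/2$, so $\mathbb E\ell_I=\ln320<6$. By concavity, $\mathbb Em_I\le\sqrt{6k}+7$. Finally, $\mathbb E\max(\tau,k)=k+\sum_{s\ge k}\Pr[\tau>s]$. This is at most $k+1$ on a uniform guess and at most $k+1/\theta$ on a far guess. ∎

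### 4.3. Leakage

**Theorem 2 (Leakage of the delayed checker).** *For all $n$, $k$ and $N$, every adaptive attacker with $N$ guesses against $\mathrm{DELAY}_k$ has*
$$\mathcal L\le20\sqrt{N(12k/n)^k}+2Ne^{-n/8}.$$
*In particular, $\mathrm{DELAY}_k$ is $k$-silent.*

*Proof.* We compare each observation with a fixed distribution $Q$ that ignores the password.

*One observation.* Let $J$ be the number of checkpoints, let $z=x\oplus a$, and let $w_j$ be the number of mismatches seen by time $t_j$. Put $g_0\equiv\mu_0=1$. By (G1), the sequence $g_j(w_j)$ is non-increasing, and
$$g_{j-1}(w_{j-1})-g_j(w_j)\ge\mu_j/2\qquad\text{whenever }w_j\ge1. \tag{1}$$
The probability of passing checkpoint $j$ is therefore $\mathbb E\,g_j(w_j)$, where the expectation is over the order. Write it as $\mu_j+\Delta_j(z)$, with $\Delta_0=0$.

For $z\ne0$ the observation is a rejection at a checkpoint $j\le J$, or a rejection at time $n$, which we label $J+1$. Let $R_z$ be its law. Set $Q(j)=3\mu_j$ for $j\le J$ and $Q(J+1)=\mu_J$. Then
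$$R_z(j)-Q(j)=\Delta_{j-1}-\Delta_j\quad(j\le J),\qquad R_z(J+1)-Q(J+1)=\Delta_J.$$

Call $z$ *good* if $|z|\ge n/4$. For good $z$ we have $\Pr[w_j\ge1]\ge1/4$, so (1) and (G1) give $R_z\ge Q/24$. The Kullback–Leibler divergence thus satisfies
$$D(Q\|R_z)\le\sum_j\frac{(R_z(j)-Q(j))^2}{R_z(j)}\le24\sum_j\frac{(R_z(j)-Q(j))^2}{Q(j)}\le80\sum_{j=1}^J\frac{\Delta_j(z)^2}{\mu_j}. \tag{2}$$
The last step uses $(\Delta_{j-1}-\Delta_j)^2\le2\Delta_{j-1}^2+2\Delta_j^2$.

*Averaging over $z$.* By (G2) and symmetry, $g_j(|v|)-\mu_j=\sum_{i\ge k}c_i\sum_{|S|=i}\chi_S(v)$ for some coefficients $c_i$. The random order turns each character of level $i$ into the average of all $\binom ni$ such characters of $z$. For uniform $z$, Parseval's identity and (G1) give
$$\mathbb E\Delta_j(z)^2=\sum_{i=k}^{t_j}c_i^2\frac{\binom{t_j}{i}^2}{\binom ni}\le\Big(\frac{t_j}{n}\Big)^k\sum_{i=k}^{t_j}c_i^2\binom{t_j}{i}\le\Big(\frac{t_j}{n}\Big)^k\Big(2^{-t_j}+\frac{\mu_j^2}{4}\Big).$$

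Since $t_j\ge\ell_j$, we have $2^{-t_j}\le6^{-j}/3$. It follows that $(2^{-t_j}+\mu_j^2/4)/\mu_j\le\frac12(2/3)^j$.

Also $t_j\le\frac32(k+\ell_j)+1\le5(k+j)$. Applying $y\le e^{y-1}$ to $y=(k+j)/(5k)$ gives $t_j^k\le(12k)^ke^{j/5}$. As $\sum_{j\ge1}(2e^{1/5}/3)^j<5$, the mean of the right side of (2) is at most $200(12k/n)^k$.

*Many observations.* Consider three experiments with the same attacker. The *real* one answers according to $R_z$, and the *ideal* one according to $Q$. The *intermediate* one uses $R_z$ for good $z$ and $Q$ otherwise.

In the ideal experiment the view is independent of $X$, so $z$ is uniform in every round. By the chain rule, the laws of $(X,V)$ satisfy
$$D(\text{ideal}\,\|\,\text{intermediate})\le200N(12k/n)^k.$$
By Pinsker's inequality, their total variation distance is at most $\varepsilon=10\sqrt{N(12k/n)^k}$.

The real and intermediate experiments give the same probability to each outcome in which every $z$ is good. By Hoeffding's inequality, the other outcomes have ideal probability at most $Ne^{-n/8}$. So the real and ideal laws of $(X,V)$ are within $\varepsilon+Ne^{-n/8}$, and the same holds for $(X',V)$. In the ideal experiment these two pairs have the same law. The triangle inequality finishes the proof. ∎

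## 5. Attacks on every fast checker

### 5.1. Scoring candidate passwords

The attacker would like to run the checker on a candidate $c$ while flipping some of the bits that the checker reads. It does not know which bits these are. We show that random guesses can simulate this experiment, at a cost governed by the degree of the distribution of flips.

Fix $s<n$. The event that a checker takes more than $s$ steps is computed by a tree $f$ that reads exactly $s$ distinct positions on every path. To obtain $f$, cut the checker after $s$ steps, skip repeated reads, and add dummy reads. For $v\in\{0,1\}^s$, let $f^v(c)$ be the output of $f$ on $c$ when the $i$-th bit read is flipped if $v_i=1$.

A *flip pattern* is a symmetric function $\psi:\{0,1\}^s\to[0,\infty)$ with $\sum_v\psi(v)\le1$. Define
$$\phi(i)=\sum_v\psi(v)(-1)^{v_1+\dots+v_i},\qquad K_\psi(z)=\sum_{S\subseteq[n],\ |S|\le s}\phi(|S|)\chi_S(z).$$
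We have $|\phi|\le1$. If $\psi$ has degree at most $D$, then $\phi(i)=0$ for $i>D$, and so
$$\max_z|K_\psi(z)|\le(n+1)^D,\qquad \mathbb E_zK_\psi(z)^2\le(n+1)^D. \tag{3}$$

**Lemma 2 (Simulated flips).** *For every $c$ and a uniform guess $a$,*
$$\mathbb E_a\big[f(a)K_\psi(a\oplus c)\big]=\sum_v\psi(v)f^v(c).$$

*Proof.* By linearity, we may assume that $f$ outputs $1$ at a single leaf. Suppose its path reads the values $b_1,\dots,b_s$ at the positions $p_1,\dots,p_s$. Exactly one $v$ leads there from $c$, namely $v_i=b_i\oplus c_{p_i}$. So the right side is $\psi(v)$.

On the left, every character that involves another position averages to zero. What remains is $2^{-s}\sum_{S\subseteq[s]}\phi(|S|)\chi_S(v)$, which equals $\psi(v)$ by Fourier inversion. ∎

Given a distribution $\delta$ on checkers for $x$, let $F_s(a)$ be the probability that the time on $a$ exceeds $s$. The *score* of $c$ is
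$$\Lambda(c)=\mathbb E_a\big[F_s(a)K_\psi(a\oplus c)\big].$$

**Lemma 3 (Properties of the score).**

*(a) $\Lambda\ge0$ and $\Lambda(x)\ge\psi(0)$.*

*(b) $\mathbb E_c\Lambda(c)\le\mathbb E_aF_s(a)$ for uniform $c$ and $a$.*

*(c) If $\delta$ meets the deadline $(s,\eta)$ and $|c\oplus x|\ge\theta n+n^{2/3}$, then, uniformly in $\delta$, $x$ and $c$,*
$$\Lambda(c)\le\eta\sum_v(4|v|+2)\psi(v)+\sum_{|v|>s/2}\psi(v)+o(1).$$

*Proof.* Part (a) follows from Lemma 2, since every checker takes at least $n>s$ steps on $x$. Part (b) holds because $\mathbb EK_\psi=\phi(0)\le1$.

For (c), let $A_w\in[0,1]$ be the mean of $f^v(c)$ over the checker and over all $v$ of weight $w$. By Lemma 2, $\Lambda(c)=\sum_v\psi(v)A_{|v|}$. It suffices to prove $A_w\le(4w+2)(\eta+o(1))$ for $w\le s/2$.

Obtain $a$ from $c$ by flipping each bit independently with probability $p=w/s\le1/2$. The tree reads distinct positions, so the flips it meets are independent. Hence
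$$\mathbb EF_s(a)\ge\Pr[\mathrm{Bin}(s,p)=w]\,A_w\ge\frac{A_w}{4w+2}.$$
The last step holds because $w$ is the mode and, by Markov's inequality, the values $0,\dots,2w$ carry at least half of the mass.

The mean of $|a\oplus x|$ is at least $\min(|c\oplus x|,n/2)$, which is at least $\theta n+n^{2/3}$ for large $n$. By Hoeffding's inequality, $a$ is far except with probability $e^{-2n^{1/3}}$. Thus $\mathbb EF_s(a)\le\eta+o(1)$. ∎

### 5.2. Checkers with small average time

**Theorem 3 (Onset of leakage).** *For each $T\ge2$ there are $\gamma>0$ and an attacker with*
$$O\big(n^{\,T-\sqrt{T/(2\pi)}+1}\big)$$
*uniformly random guesses that, for large $n$, achieves $\mathcal L\ge\gamma$ against every defender with average time $T$.*

*Proof.* Fix an integer $r\ge0$. For $s\le2r$, let $\psi_s$ be the point mass at $0\in\{0,1\}^s$. For $s>2r$, use the squared character sum familiar from Rao's bound [10] and from [9]:
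$$\psi_s(v)=\frac{\big(\sum_{|S|\le r}\chi_S(v)\big)^2}{2^s\sum_{i\le r}\binom si}.$$
Each $\psi_s$ is a flip pattern of degree at most $2r$. For $s>2r$ we have $\psi_s(0)=\Pr[\mathrm{Bin}(s,\frac12)\le r]$. Put $T_r=\sum_{s\ge0}\psi_s(0)$.

*Choice of $r$.* Toss a fair coin until $r+1$ heads appear. The sum $\sum_{s>2r}\psi_s(0)$ is the expected number of tosses needed after the first $2r+1$. With $H\sim\mathrm{Bin}(2r+1,\frac12)$, it equals
$$2\,\mathbb E(r+1-H)_+=\tfrac12+\mathbb E\big|H-r-\tfrac12\big|=\tfrac12+\big(r+\tfrac12\big)\binom{2r}{r}4^{-r}.$$
So $T_0=2$. Wallis' inequality $\binom{2r}r4^{-r}\ge(\pi(r+\frac12))^{-1/2}$ gives
$$T_r\ge2r+\tfrac32+\sqrt{(2r+1)/(2\pi)}.$$

Take the least $r$ with $T_r>T$. Then $r\ge1$, and $y=2r-1$ satisfies $y+\frac12+\sqrt{y/(2\pi)}\le T$. At $y_0=T-\sqrt{T/(2\pi)}$ this increasing expression exceeds $T$, because $\sqrt{y_0}\ge y_0/\sqrt T$. Hence $2r\le T-\sqrt{T/(2\pi)}+1$.

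*The attack.* Choose $t$ and $\varepsilon>0$ such that $B=\sum_{s\le t}\psi_s(0)>T+2\varepsilon$. Define $\gamma>0$ by $T/(B-2\varepsilon)=1-2\gamma$. The attacker submits uniform guesses $a_1,\dots,a_N$, observes the times $Y_1,\dots,Y_N$, and forms
$$\widehat G(c)=\frac1N\sum_{i=1}^N\sum_{s=0}^t\mathbf 1[Y_i>s]\,K_{\psi_s}(a_i\oplus c).$$

Let $\delta_i$ be the distribution selected in round $i$. Let $G(c)$ be the same expression with each term replaced by the corresponding score under $\delta_i$. By Lemma 3,
$$G\ge0,\qquad G(X)\ge B,\qquad\mathbb EG(X')\le T.$$

Conditionally on $X$ and $X'$, the difference $\widehat G(c)-G(c)$ is an average of martingale differences. By (3), its second moment is at most $(t+1)^2(n+1)^{2r}/N$. So for a suitable $N=O(n^{2r})$, we have $|\widehat G(c)-G(c)|\le\varepsilon$ with probability at least $1-\gamma/2$, for each of $c=X$ and $c=X'$. Using Markov's inequality for $G(X')$, we get
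$$\Pr[\widehat G(X)\ge B-\varepsilon]\ge1-\tfrac\gamma2,\qquad\Pr[\widehat G(X')\ge B-\varepsilon]\le1-2\gamma+\tfrac\gamma2.$$
The function $\widehat G$ is determined by the view, so $\mathcal L\ge\gamma$. ∎

### 5.3. Checkers that meet a deadline

To recover the password, we need its score to exceed that of every distant candidate. By Lemma 3(c), the flip pattern should then put little mass on large weights. We achieve this by smoothing the previous pattern.

**Lemma 4 (A separating pattern).** *Let $L=\ln(1/\eta)$, and suppose that $u=\sqrt{2L}-2L/\sqrt t-8$ is positive. Then there is a flip pattern $\psi$ on $\{0,1\}^t$, of degree at most $t-u\sqrt t+\lceil\log_2(1/\eta)\rceil$, such that*
$$\psi(0)>\eta\sum_v(4|v|+2)\psi(v)+\sum_{|v|>t/2}\psi(v).$$

The proof is in Appendix A.2.

**Theorem 4 (Recovery).** *Let $t\ge1$, $\eta\in(0,1)$, $L=\ln(1/\eta)$, and*
$$E=\min\big\{t+1,\ \ t-\sqrt{2tL}+8\sqrt t+4L+2\big\}.$$
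*There is an attacker with $O(n^E)$ uniformly random guesses that approximately recovers the password against every defender that meets the deadline $(t,\eta)$.*

*Proof.* Let $\psi$ be a flip pattern on $\{0,1\}^t$ of degree at most $D$. Suppose there is a constant $\varepsilon\in(0,1)$ such that, for large $n$ and every $\delta$ meeting the deadline,
$$\Lambda(x)-\Lambda(c)>2\varepsilon\qquad\text{whenever }|c\oplus x|\ge\theta n+n^{2/3}. \tag{4}$$
The attacker outputs a string $c$ that maximizes
$$\widehat\Lambda(c)=\frac1N\sum_{i=1}^N\mathbf 1[Y_i>t]\,K_\psi(a_i\oplus c).$$

Given the password, the past and $\delta_i$, the mean of the $i$-th term is the score of $c$ under $\delta_i$. Put $M=(n+1)^D$. By (3), the centered terms are bounded by $2M$ and have conditional variance at most $M$.

Freedman's inequality [16] applies to martingale differences bounded by $b$ whose conditional variances sum to at most $\sigma^2$. It says that their sum has absolute value at least $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2by/3))$. Hence $\widehat\Lambda(c)$ is within $\varepsilon$ of the average score of $c$, except with probability $2\exp(-\varepsilon^2N/(4M))$.

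Take $N=\lceil4Mn/\varepsilon^2\rceil=O(n^{D+1})$. Then all $2^n$ estimates are accurate with probability $1-o(1)$. By (4), the output is within distance $\theta n+n^{2/3}$ of $x$.

It remains to choose $\psi$. For the point mass at $0$, Lemma 2 gives $\Lambda=F_t$. So (4) holds with $D=t$, which yields the exponent $t+1$.

If $u\le0$ in Lemma 4, then $E=t+1$ and we are done. If $u>0$, Lemmas 3 and 4 give (4) with
$$D+1\le t-\sqrt{2tL}+2L+8\sqrt t+\lceil L/\ln2\rceil+1,$$
which is at most the second term in $E$. ∎

## 6. Comparing the games

### 6.1. Efficiency vs. security under hidden choice

The first trade-off follows directly from Theorems 1–3.

**Corollary 1 (Average time).** *If $k=\lfloor T-\sqrt{6T}-8\rfloor\ge1$, there is a $k$-silent stationary defender with average time $T$. For $T\ge2$, no defender with average time $T$ is $k$-silent for any $k>T-\sqrt{T/(2\pi)}+1$.*

For deadlines, the two bounds also agree on the constant in the second term.

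**Corollary 2 (Deadlines).** *Let $L=\ln(1/\eta)$ satisfy $\ln2\le L\le\theta t/100$.*

*(a) Some stationary defender meets the deadline $(t,\eta)$ and is $k$-silent, where*
$$k\ge t-\sqrt{2tL}-3\sqrt t-2L-9.$$

*(b) Against every defender that meets this deadline, $O(n^{t-\sqrt{2tL}+8\sqrt t+4L+2})$ random guesses approximately recover the password.*

*Proof.* Part (b) is Theorem 4. For (a), use $\mathrm{DELAY}_k$ with
$$k=\big\lfloor t-\sqrt{t(2L+7)}-2L-8\big\rfloor.$$
From $t\ge200L$ and $L\ge\ln2$ we get $k\ge t/2$. Hence $(1-\theta)^k\le e^{-50L}\le\eta/2$.

Let $j$ be least with $3\mu_j/2\le\eta/2$. Then $4^j<12/\eta$, so $\ell_j<2L+7$ and $t_j\le t$. Theorems 1 and 2 now give (a). ∎

When $1\ll L\ll t$, the error terms are $o(\sqrt{tL})$. To this accuracy in the exponent, a defender cannot postpone recovery by tolerating partial leakage, by preprocessing, or by keeping state.

**Corollary 3 (Rejection time).** *If $k=\lfloor T-\sqrt{6T}-7-1/\theta\rfloor\ge1$, there is a $k$-silent stationary defender with rejection time $T$. Against every defender with rejection time $T$, $O(n^{\lfloor T\rfloor+1})$ guesses approximately recover the password.*

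*Proof.* The first claim follows from Theorems 1 and 2. For the second, Markov's inequality shows that the deadline $(\lfloor T\rfloor,\,T/(\lfloor T\rfloor+1))$ is met. Apply Theorem 4. ∎

### 6.2. Visible choice vs. hidden choice

In [1], visible choice is shown to leak at least as much as hidden choice. In our game the two are separated by an arbitrary power of $n$.

Let an action be a family $d=(d_x)_x$ containing one checker for each password. A stationary defender with *visible* choice draws $d$ afresh in each round, from a fixed distribution that does not depend on $X$. The attacker learns $d$ after the round.

**Proposition 1 (Visible choice).** *If such a defender meets a deadline $(t,\eta)$ with $\eta<1$, then $\lceil4^tn/(1-\eta)\rceil$ random guesses approximately recover the password.*

*Proof.* The attacker outputs any password consistent with its observations. Let $|c\oplus x|\ge\theta n$. With probability at least $1-\eta$, the checker $d_c$ stops within $t$ steps on the guess $x$, whereas $d_x$ never does.

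The same disagreement occurs on every guess that equals $x$ on the at most $2t$ positions read in those steps. Each round therefore eliminates $c$ with probability at least $(1-\eta)4^{-t}$. The probability that any such $c$ survives is at most $2^ne^{-n}$. ∎

### 6.3. Bits vs. larger alphabets

Now let the password consist of $n$ uniform symbols from an alphabet of fixed size $q\ge3$, and let each step read one symbol.

**Proposition 2 (Larger alphabets).** *For every integer $k\ge1$ there is a $k$-silent stationary defender with average time $k+16$ and rejection time $k+15+1/\theta$. Against every defender with rejection time $T$, $O(n^{\lfloor T\rfloor+1})$ guesses approximately recover the password.*

The proof is in Appendix A.3. Thus the overhead of order $\sqrt k$, which Theorem 3 forces for bits, becomes a constant as soon as there is a third symbol.

## 7. Related work

The closest work is [1], from which we take the game, the two kinds of choice, and the random-order checker. Köpf and Basin [2] and Boreale and Pampaloni [3] quantify what an adaptive attacker learns from a given system.

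Bucketing, proposed by Köpf and Dürmuth [4], restricts termination to a few designated times, as our checkpoints do. Terauchi and Antonopoulos [5] show that bucketing alone does not ensure security against adaptive attacks, and they give conditions under which it does. Ben Dov et al. [6] define cryptographic notions of security for keyed programs with observable running time. We know of no earlier result that determines the trade-off over all checkers with a given time bound.

The use of parity to push a signal to high order is well known. It underlies correlation-immune functions [12] and masking [13]. The count $n^k$ in Section 3 also matches the burn-in cost that Rajaraman et al. [14] establish, up to logarithmic factors, for ridge bandits with link function $y^k$, $k\ge2$. There the link function is given. Here it must be realized by the stopping time of a correct checker, and the cost of doing so is the question.

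The polynomial ingredients come from the study of approximate degree. The $\eta$-approximate degree of AND on $t$ bits is $\Theta(\sqrt{t\log(1/\eta)})$ [7, 8], and Lemma 1 is a version of the upper bound with an explicit constant. The squared character sum in Theorem 3 is the classical witness for Rao's bound [10]. Peled et al. [11] present the corresponding bound of Benjamini, Gurel-Gurevich and Peled for $k$-wise independent bits, and they also use discrete Chebyshev polynomials. Bogdanov et al. [9] multiply the same square by parity to obtain a dual polynomial for AND, linking approximate degree to binomial tails. Lemma 4 smooths this square. Estimating low-degree Fourier sums from random examples goes back to Linial et al. [15].

What we add is the nesting of these polynomials into one stopping rule, and the conversion of the dual witnesses into attacks on arbitrary adaptive, stateful checkers.

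## 8. Conclusion and future work

For a uniform binary password and large $T$, hidden choice among checkers of average time $T$ can delay leakage for $n^{T-\Theta(\sqrt T)}$ guesses, and no longer. Under a deadline with $1\ll\ln(1/\eta)\ll t$, we determined the constant in the second term of the exponent. The same exponent then governs approximate recovery. In both cases, delaying the exit of the random-order checker attains the bound.

Two gaps remain. For average time, the constant in front of $\sqrt T$ is only located between $1/\sqrt{2\pi}$ and $\sqrt6$. For rejection time, the recovery exponent is only located between $T-O(\sqrt T)$ and $T+1$. It would also be useful to know whether recovery is possible in polynomial time, since our attacker searches over all candidates. Finally, our model does not cover non-uniform priors, the cost of generating random bits, or channels that reveal which positions are read.

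## Appendix A. Proofs of technical results

### A.1. Proof of Lemma 1

The discrete Chebyshev polynomials are $C_i(w)=i!\,\Delta^i\big[\binom wi\binom{w-t-1}{i}\big]$ for $0\le i\le t$, where $\Delta$ is the forward difference. By [17, Section 2.8], $C_i$ has degree $i$, these polynomials are orthogonal on $\{0,\dots,t\}$, and
$$\sum_{w=0}^tC_i(w)^2=\frac{(t+1+i)!}{(2i+1)(t-i)!}.$$
The definition gives $|C_i(0)|=t!/(t-i)!$.

Let $p_i$ be $C_i$ scaled to unit norm. Put $\rho_i=\prod_{l=0}^i\frac{t-l}{t+1+l}$, with $\rho_{-1}=1$. Then
$$p_i(0)^2=\frac{(2i+1)\,t!^2}{(t-i)!\,(t+1+i)!}=\rho_{i-1}-\rho_i.$$
So $P(w)=\sum_{i\le m}p_i(0)p_i(w)/(1-\rho_m)$ satisfies $P(0)=1$ and
$$\sum_{w=1}^tP(w)^2=\frac1{1-\rho_m}-1=\frac1{\rho_m^{-1}-1}.$$

The factor of $\rho_m$ with index $l$ is $\frac{1-y}{1+y}\le e^{-2y}$, where $y=\frac{2l+1}{2t+1}$. Therefore $\rho_m\le e^{-2(m+1)^2/(2t+1)}\le e^{-m^2/t}$. ∎

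### A.2. Proof of Lemma 4

Put $\kappa=\sqrt{2L/t}$, so that $u+8=\sqrt{2L}\,(1-\kappa)=\sqrt t\,\kappa(1-\kappa)$. Since $u>0$, we have $\kappa<1$ and $8<u+8\le\sqrt t/4$. Let
$$r=\tfrac12\big(t-u\sqrt t\big),\qquad b=\lceil\log_2(1/\eta)\rceil,\qquad\beta=e^{-u^2/2}.$$
For $y,v\in\{0,1\}^t$ define
$$h(y)=\min\Big\{1,\frac{(r-|y|)_+}{\sqrt t}\Big\},\qquad\widehat h(v)=\mathbb E_y\big[h(y)(-1)^{v\cdot y}\big],\qquad\psi(v)=\widehat h(v)^2\Big(1-\frac{|v|}t\Big)^b.$$
The function $h$ is symmetric and vanishes for $|y|\ge r$. So $\psi$ is symmetric, non-negative, and of degree at most $2r+b$, as required.

*The right side of the inequality.* By Hoeffding's inequality, $\Pr[h\ne0]\le\beta$. Flipping one bit changes $h$ by at most $1/\sqrt t$. Writing $y^{(i)}$ for $y$ with bit $i$ flipped, Parseval's identity gives
$$\sum_v\widehat h(v)^2\le\beta,\qquad\sum_v|v|\,\widehat h(v)^2=\frac14\sum_{i=1}^t\mathbb E\big(h(y)-h(y^{(i)})\big)^2\le\frac\beta2.$$
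Thus $\psi$ is a flip pattern, $\sum_v(4|v|+2)\psi(v)\le4\beta$, and $\sum_{|v|>t/2}\psi(v)\le2^{-b}\beta\le\eta\beta$. The right side is at most $5\eta\beta$.

*The left side.* For an integer $i=t(1-\xi)/2$ with $0\le\xi<1$, the entropy bound on binomial coefficients [18, Chapter 10, Lemma 7] gives
$$2^{-t}\binom ti\ge\frac1{\sqrt{2t}}\exp\Big(-t\sum_{l\ge1}\frac{\xi^{2l}}{2l(2l-1)}\Big)\ge\frac1{\sqrt{2t}}\exp\Big(-\frac{t\xi^2}2-\frac{t\xi^4}4\Big).$$
The interval $[r-2\sqrt t,\,r-\sqrt t]$ contains at least $\sqrt t/2$ integers. At each of these weights, $h=1$ and $\xi\le(u+4)/\sqrt t$. Hence
$$\psi(0)=(\mathbb Eh)^2\ge\frac18\exp\Big(-(u+4)^2-\frac{(u+4)^4}{2t}\Big).$$
Using $(u+4)^2-u^2/2=(u+8)^2/2-16$ and $(u+8)^2/t\le\kappa^2$, we obtain
$$\frac{\psi(0)}\beta\ge\frac{e^{16}}8\exp\Big(-\frac{(u+8)^2}2(1+\kappa^2)\Big)=\frac{e^{16}}8\,e^{-L(1-\kappa)^2(1+\kappa^2)}\ge\frac{e^{16}}8\,\eta>5\eta.\qquad∎$$

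### A.3. Proof of Proposition 2

*The checker.* Run Algorithm 1 with $m_j=10j$, $t_j=k+m_j$, and
$$g_j(w)=\mu_j+(1-\mu_j)(1-q)^{-w}P_j(w),\qquad P_j(w)=\Big(1-\frac w{4i}\Big)^{4i}\prod_{l=1}^i\Big(1-\frac wl\Big),$$
where $i=2j$. The polynomial $P_j$ has degree $m_j$, and $P_j(0)=1$. Since $3^{-i}\le\mu_j/2$, property (G1) follows once we show that $2^{-w}|P_j(w)|\le3^{-i}$ for all integers $w\ge1$.

- For $w\le i$, the product vanishes.
- For $i<w\le7i$, the product has absolute value $\binom{w-1}i\le2^w$. The first factor is at most $(3/4)^{4i}\le3^{-i}$.
- For $w=yi$ with $y>7$, the quantity is at most $\big(ey\,(y/4-1)^4\,2^{-y}\big)^i$. We have $ey\le7e^{y/7}$ and $y/4-1\le2e^{y/8-3/2}$. As $1/7+1/2<\ln2$, the base is at most $112e^{-6}<1/3$.

For a uniform password, the mismatch bits $v_l$ are independent with mean $1-1/q$. The function $\zeta(v_l)=\sqrt{q-1}\,(1-q)^{-v_l}$ has mean $0$ and variance $1$. So the products $\prod_{l\in S}\zeta(v_l)$ form an orthonormal basis, which replaces the $\chi_S$.

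The function $(1-q)^{-|v|}$ is proportional to the full product. Multiplying it by a monomial in at most $m_j$ variables leaves at least $k$ of its factors untouched. Hence (G2) holds in this basis.

The proofs of Theorems 1 and 2 now apply with two numerical changes. First, $\mathbb Em_I=15$. Second, $t_j\le10(k+j)$, which replaces $12k$ by $24k$. The other estimates remain valid, because $t_j\ge\ell_j$, $t_{j+1}-t_j=m_1$, and mismatches are at least as likely as for bits.

*The attack.* Let $t=\lfloor T\rfloor$ and
$$K(a,c)=\sum_{|S|\le t}\ \prod_{l\in S}\big(q\,\mathbf 1[a_l=c_l]-1\big).$$
Averaging $K$ over the coordinates of $a$ outside a set $W$ of size $t$ leaves $q^t\,\mathbf 1[a_W=c_W]$. The function $F_t$ is a sum of functions of $t$ coordinates, so $\mathbb E_a[F_t(a)K(a,c)]=F_t(c)$.

This score equals $1$ at $x$. By Markov's inequality, it is at most $T/(t+1)<1$ at every far $c$. Both $\max|K|$ and $\mathbb E_aK^2$ are $O(n^t)$. The estimation argument of Theorem 4, with a union bound over $q^n$ candidates, gives the claim. ∎

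## References

[1] M. S. Alvim, K. Chatzikokolakis, Y. Kawamoto, C. Palamidessi. A game-theoretic approach to information-flow control via protocol composition. *Entropy*, 2018. arXiv:1803.10042.

[2] B. Köpf, D. Basin. An information-theoretic model for adaptive side-channel attacks. *CCS*, 2007.

[3] M. Boreale, F. Pampaloni. Quantitative information flow under generic leakage functions and adaptive adversaries. *Logical Methods in Computer Science*, 2015.

[4] B. Köpf, M. Dürmuth. A provably secure and efficient countermeasure against timing attacks. *CSF*, 2009.

[5] T. Terauchi, T. Antonopoulos. Bucketing and information flow analysis for provable timing attack mitigation. *Journal of Computer Security* 28, 607–634, 2020.

[6] Y. Ben Dov, L. David, M. Naor, E. Tzalik. Are your keys protected? Time will tell. *ITC*, 2024.

[7] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.

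[8] H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[9] A. Bogdanov, N. S. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. *RANDOM*, 2019. arXiv:1906.00326.

[10] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 1947.

[11] R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, 2011. arXiv:0801.0059.

[12] T. Siegenthaler. Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Transactions on Information Theory*, 1984.

[13] S. Chari, C. S. Jutla, J. R. Rao, P. Rohatgi. Towards sound approaches to counteract power-analysis attacks. *CRYPTO*, 1999.

[14] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

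[15] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.

[16] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

[17] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[18] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
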